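\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{\bf A Short Proof of the False Alarm Bounds for Bandit Change-Point Detection Under Sampling Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When many data streams are monitored and only a few can be read at a time, the alarm threshold must be calibrated against false alarms. For their Thompson-Sampling-Shiryaev-Roberts-Pollak (TSSRP) algorithm with $K$ streams and threshold $A$, Zhang and Mei state that the average run length to false alarm is at least $A/K$ and is $O(A)$. Their upper bound is taken from a renewal-theoretic theorem for fully observed data. We give a self-contained proof, in which one explicit function of a local statistic is bounded by a multiple of $A+1$ and gains at least $1/2$ in expectation at every step before the alarm. The proof needs no change of measure, random walk theory or renewal theory, and it works for every sampling policy. It requires only that one stream have finite Kullback-Leibler information. A separate argument shows that the $O(A)$ bound for TSSRP is false otherwise.
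\end{abstract}

\section{Introduction}

Sensor networks, production lines and disease surveillance systems often generate more data streams than can be read at once. A monitoring scheme must then choose which streams to read and when to raise an alarm. Its threshold is set through the average run length (ARL) to false alarm, so one needs to know how the ARL grows with the threshold.

We study this question for the TSSRP algorithm of \citet{ZM}. Its main quantitative guarantee is their Theorem 2: with $K$ streams and threshold $A$, the ARL is at least $A/K$ and is $O(A)$. The lower bound is a standard martingale calculation. The difficulty is the upper bound, since the statistic may jump far above $A$ at the alarm.

For a single fully observed stream, the procedure goes back to \citet{Shiryaev} and \citet{Roberts}. The linear growth of its ARL was proved by \citet{Pollak}, and again by \citet{Yakir}. These proofs use a change of measure and renewal theory, and they also identify the asymptotic constant. For light-tailed likelihood ratios one can instead bound the overshoot directly, in the manner of \citet{Wald}, but this does not cover the general case. The martingale lower bound has been greatly generalized, see \citet{SRR} and \citet{Ramdas}.

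Under sampling control, \citet{LMS} proposed a scheme of CUSUM type, and \citet{DZ} recently bounded the Bayesian false alarm probability and the delay of schemes with a proper geometric prior. For the $O(A)$ bound on TSSRP, the only argument we know is that of \citet{ZM}, who apply Theorem 1 of \citet{Pollak} to one local statistic. This imports the renewal-theoretic proof. It also needs a further reduction, because the multipliers of an adaptively sampled statistic are not independent and identically distributed (iid).

This paper makes two contributions. (i) We prove the ARL theorem directly, from Jensen's inequality and the monotonicity of $s\mapsto\E(\Lambda-s)^+$, where $\Lambda$ is a likelihood ratio. The bound is non-asymptotic and uniform over sampling policies. (ii) The original statement lists no moment condition. We show that the one used here is necessary, so the proof covers every case in which the statement is true. We also include brief proofs of Theorems 1 and 3 of \citet{ZM}. Their Theorem 4, on the layout after a change, is not considered.

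Bounding a hitting time by the drift of a test function is classical \citep{Foster}. Test functions built from integrated tails of the jump law are also known for random walks, see \citet{DW12} and \citet[Appendix A]{DW21}, which is the closest technique we know. What we add is the particular function \eqref{eq.V}, whose drift is checked by comparing just two of its terms.

Section \ref{background} fixes the model and reviews the martingale approach. Section \ref{main} constructs the test function and states the results, and Section \ref{conclusion} discusses their scope. Proofs are collected in the Appendix. The entire proof of the ARL theorem consists of Subsection \ref{method} and Appendix \ref{ARL.app}.

\section{Problem Formulation and Backgrounds}\label{background}

Subsection \ref{formulation} describes the model and the algorithm. Subsection \ref{review} explains why the usual martingale does not by itself give the upper bound.

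\subsection{Problem Formulation}\label{formulation}

There are $K$ independent streams. The observations $X_{k,1},X_{k,2},\ldots$ of stream $k$ are independent, with density $f_{k,0}$ before a change and $f_{k,1}$ from the change on, and these two distributions are distinct. Except in Theorem \ref{bayes}, $P$ and $\E$ refer to the in-control state, in which no change occurs. We write $x\wedge y=\min(x,y)$ and
\[
\Lambda_{k,t}=\frac{f_{k,1}(X_{k,t})}{f_{k,0}(X_{k,t})},\qquad
I_k=\int f_{k,1}\log\frac{f_{k,1}}{f_{k,0}}\in(0,\infty].
\]
Always $\E\Lambda_{k,1}\le1$. The information $I_k$ is finite exactly when $\E\Lambda_{k,1}=1$ and $\E[\Lambda_{k,1}\log^+\Lambda_{k,1}]<\infty$.

A \emph{sampling policy} chooses the layout $S_t$, the set of streams read at time $t$, from past data and independent randomization. Let $\delta_{k,t}=1\{k\in S_t\}$. Let $\F_t$ be generated by the data up to time $t$ and the randomization up to the choice of $S_{t+1}$. Then $\delta_{k,t}$ is $\F_{t-1}$-measurable, while $\Lambda_{k,t}$ is independent of $\F_{t-1}$.

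Put $\lambda_{k,t}=\Lambda_{k,t}$ if $\delta_{k,t}=1$, and $\lambda_{k,t}=1$ otherwise. The local statistics are
\begin{equation}\label{eq.R}
R_{k,t}=(R_{k,t-1}+1)\lambda_{k,t}=\sum_{j=1}^t\prod_{i=j}^t\lambda_{k,i},
\qquad L_{k,t}=\prod_{i=1}^t\lambda_{k,i},
\end{equation}
with $R_{k,0}=0$. Order them as $R_{(1),t}\ge\cdots\ge R_{(K),t}$. For $1\le r\le K$ and $A>0$, the alarm time is
\begin{equation}\label{eq.T}
T=\inf\Big\{t\ge1:\ \sum_{k=1}^rR_{(k),t}\ge A\Big\},
\end{equation}
and the ARL to false alarm is $\E T$.

The \emph{TSSRP policy} reads $q\ge1$ streams per step, starting from a random layout. At time $t$ it takes fresh independent draws $\tilde R_{k,t}$ from a prior $G$ on $[0,\infty)$, which may depend on $k$. It then lets $S_{t+1}$ consist of $q$ streams with the largest values of
\begin{equation}\label{eq.random}
R^*_{k,t}=R_{k,t}+L_{k,t}\tilde R_{k,t}.
\end{equation}
Statistics and layouts are defined for all $t$, including $t>T$.

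\subsection{The Shiryaev-Roberts Martingale}\label{review}

If $\E\Lambda_{k,1}=1$, then $R_{k,t}-t$ is a martingale, so $\E(T\wedge n)=\E R_{k,T\wedge n}$. The statistic is below $A$ before the alarm, and only its last jump remains to be bounded. This is easy when $\E[\Lambda_{k,1}/s\mid\Lambda_{k,1}\ge s]$ is bounded over $s\ge1$. Finite information does not imply that condition: a tail $P(\Lambda_{k,1}>s)\sim1/(s\log^3s)$ is a counterexample. We avoid estimating the last jump by passing to a bounded function of $R_{k,t}$.

\section{False Alarm Bounds by a Test Function}\label{main}

We construct the test function in Subsection \ref{method}, comment on its parameters in Subsection \ref{parameters}, and state the results in Subsection \ref{properties}.

\subsection{Methodology Development}\label{method}

Fix a stream $k$ with $I_k<\infty$, write $\Lambda=\Lambda_{k,1}$, and consider the nonincreasing function
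\[
h(s)=\E(\Lambda-s)^+.
\]
Since $\Lambda$ has mean one and is not constant, there is $\rho>1$ with $h(\rho)>0$. The weights $w_j=h(\rho^j)/h(\rho)$ are summable, because
\[
\sum_{j\ge1}h(\rho^j)\le\E\big[\Lambda\cdot\#\{j\ge1:\rho^j<\Lambda\}\big]\le\frac{\E[\Lambda\log^+\Lambda]}{\log\rho}<\infty.
\]
Choose an integer $m\ge1$ with $\sum_{j\ge m}w_j\le1/2$, set $b=\rho^m(A+1)$, and define
\begin{equation}\label{eq.V}
V(x)=(x\wedge b)-\sum_{j\ge m}w_j\,(x\wedge b\rho^{-j}),\qquad x\ge0.
\end{equation}
Then $V(0)=0$ and $0\le V\le b$.

The first term caps the statistic at $b$, and so loses some expectation whenever the stream is read. The subtracted terms are concave, so each of them gives some expectation back. The weights are chosen so that the single term whose corner lies just above the current value repays the whole loss.

\subsection{Choice of Parameters}\label{parameters}

The parameters $\rho$ and $m$ depend only on the law of $\Lambda$. Any $\rho>1$ with $P(\Lambda>\rho)>0$ is allowed. If $\Lambda\le\ell$, any $m$ with $\rho^m\ge\ell$ will do. If $\E\Lambda^2<\infty$, as for a Gaussian mean shift, then $h(s)\le\E\Lambda^2/(4s)$, and it suffices that $\rho^{m-1}\ge\E\Lambda^2/\{2(\rho-1)h(\rho)\}$.

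\subsection{Theoretical Properties}\label{properties}

Theorems \ref{bayes}--\ref{incontrol} are numbered as in \citet{ZM}. The first explains the sampling statistic \eqref{eq.random}. Its proof, in Appendix \ref{bayes.app}, is the classical formula for Shiryaev's posterior odds, and we claim no novelty for it.

\begin{theorem}\label{bayes}
Let the local change times $\nu_k$ be independent, with prior masses $\Pi_{k,0}$ at $0$ and $(1-\Pi_{k,0})p(1-p)^{j-1}$ at $j\ge1$. Suppose that the random initial value satisfies $\Pi_{k,0}/p\to G$ in distribution as $p\to0$. Fix an observed record up to time $t$ with finite likelihood ratios, and let $\Pi_{k,t}$ be the resulting posterior probability of $\{\nu_k\le t\}$. Then $\Pi_{k,t}/\{p(1-\Pi_{k,t})\}$ converges in distribution to $R^*_{k,t}$.
\end{theorem}

The second is the main result. It is proved in Appendix \ref{ARL.app}, independently of the others.

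\begin{theorem}[ARL to False Alarm]\label{ARL}
For every sampling policy, every $1\le r\le K$ and every $A>0$, we have $\E T\ge A/K$. If $I_k<\infty$ for some $k$, then, with $\rho$ and $m$ as in Subsection \ref{method},
\[
\E T\le2\rho^m(A+1).
\]
In particular $\E T=O(A)$ as $A\to\infty$, with a constant that does not depend on $K$, $q$, $r$, $G$ or the policy.
\end{theorem}

Hence a threshold with ARL equal to $\gamma$ lies between $\gamma/(2\rho^m)-1$ and $K\gamma$. The information condition holds for any two members of a regular exponential family. It cannot be weakened, as the next result shows.

\begin{proposition}\label{sharp}
If $I_k=\infty$ for every $k$, then under the TSSRP policy, with any prior, $\E T/A\to\infty$ as $A\to\infty$.
\end{proposition}

Thus TSSRP has $\E T=O(A)$ \emph{if and only if} $\min_kI_k<\infty$. For example, the bound fails if every stream is tuned to a change from a normal law to a Cauchy law.

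The estimate behind Proposition \ref{sharp} also gives the in-control exploration property, in an almost sure form. Both are proved in Appendix \ref{layout.app}.

\begin{theorem}\label{incontrol}
Under the TSSRP policy in the in-control state, every stream is read infinitely often with probability one. In particular, for all $k$ and $t$ there is $t'>t$ with $P(k\in S_{t'})>0$.
\end{theorem}

\section{Conclusions and Discussion}\label{conclusion}

Both halves of the ARL theorem follow by summing a one-step inequality, for $\sum_kR_{k,t}$ in one case and for $V(R_{k,t})$ in the other. Each inequality holds whether or not a stream is read, so the sampling policy never has to be analyzed. Independence between streams at a given time is not used either, so Theorem \ref{ARL} also holds for iid data vectors with dependent components.

The constant $2\rho^m$ is not sharp, and the method does not recover the exact asymptotics that renewal theory gives for a fully observed stream. We do not determine whether $\E T/A$ converges for TSSRP when the information is finite, and we do not address the detection delay.

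\appendix

\section{Proofs}

\subsection{Proof for Theorem \ref{bayes}}\label{bayes.app}

\begin{proof}
The factors of the likelihood that come from the sampling policy and from the other streams do not involve $\nu_k$. Relative to $\{\nu_k>t\}$, the likelihood is therefore $L_{k,t}$ for $\nu_k=0$, and $\prod_{i=j}^t\lambda_{k,i}$ for $\nu_k=j\in\{1,\ldots,t\}$. The prior mass of $\{\nu_k>t\}$ is $(1-\Pi_{k,0})(1-p)^t$, so Bayes' formula gives
\[
\frac{\Pi_{k,t}}{p(1-\Pi_{k,t})}
=\frac{\Pi_{k,0}/p}{(1-\Pi_{k,0})(1-p)^t}\,L_{k,t}
+\sum_{j=1}^t(1-p)^{j-1-t}\prod_{i=j}^t\lambda_{k,i}.
\]
As $p\to0$, we have $\Pi_{k,0}\to0$ in probability, and the sum tends to $R_{k,t}$ by \eqref{eq.R}. Slutsky's theorem gives the limit $L_{k,t}\tilde R_{k,t}+R_{k,t}$.
\end{proof}

\subsection{Proof for Theorem \ref{ARL}}\label{ARL.app}

A step of \eqref{eq.R} adds one and then possibly multiplies by a likelihood ratio. The following lemma treats these two operations in turn.

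\begin{lemma}\label{drift}
The function \eqref{eq.V} satisfies
\begin{enumerate}
\item[(a)] $V(x+1)\ge V(x)+1/2$ for $0\le x\le A$;
\item[(b)] $\E V(x\Lambda)\ge V(x)$ for $0<x\le A+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $x+1\le b$, the first term of \eqref{eq.V} increases by $1$. The sum increases by at most $\sum_{j\ge m}w_j\le1/2$.

(b) For $a>0$ let $d(a)=(x\wedge a)-\E(x\Lambda\wedge a)$. Since $\E\Lambda=1$, Jensen's inequality gives $d(a)\ge0$, and for $a\ge x$ we have $d(a)=\E(x\Lambda-a)^+=x\,h(a/x)$. Because $b/x\ge\rho^m$, there is $j\ge m$ with $\rho^j\le b/x<\rho^{j+1}$. As $h$ is nonincreasing,
\[
d(b)=x\,h(b/x)\le x\,h(\rho^j)=w_j\,x\,h(\rho)\le w_j\,x\,h(b\rho^{-j}/x)=w_j\,d(b\rho^{-j}).
\]
Hence $\E V(x\Lambda)-V(x)=\sum_{i\ge m}w_i\,d(b\rho^{-i})-d(b)\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ARL}]
\emph{Upper bound.} On the event $\{T>t\}\in\F_t$ we have $R_{k,t}<A$. Whether or not stream $k$ is read at time $t+1$, Lemma \ref{drift} gives on this event
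\[
\E[V(R_{k,t+1})\mid\F_t]\ge V(R_{k,t}+1)\ge V(R_{k,t})+\tfrac12.
\]
Multiply by $1\{T>t\}$, take expectations and sum over $0\le t<n$. Since $V(0)=0$ and $V\le b$,
\[
\tfrac12\,\E(T\wedge n)\le\E V(R_{k,T\wedge n})\le b=\rho^m(A+1).
\]
Now let $n\to\infty$.

\emph{Lower bound.} This is the standard argument, also used by \citet{ZM}, applied at a bounded time. The sum $\Sigma_t=\sum_{l=1}^KR_{l,t}\ge0$ satisfies $\E[\Sigma_{t+1}\mid\F_t]\le\Sigma_t+K$, and $\Sigma_T\ge A$ when $T<\infty$. The same summation gives
\[
A\,P(T\le n)\le\E\Sigma_{T\wedge n}\le K\,\E(T\wedge n)\le K\,\E T.
\]
If $\E T=\infty$ the bound is trivial. Otherwise $P(T\le n)\to1$, so $\E T\ge A/K$.
\end{proof}

\subsection{Proofs for Theorem \ref{incontrol} and Proposition \ref{sharp}}\label{layout.app}

Nothing in this subsection is needed for Theorem \ref{ARL}. Both results rest on the fact that TSSRP rarely lets any local statistic be large.

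\begin{lemma}\label{occupation}
Under the TSSRP policy, for every $\varepsilon>0$ there is $y>0$, not depending on $A$ or $n$, such that for $\tau=n$ and for $\tau=T\wedge n$,
\[
\E\sum_{0\le t<\tau}1\{\max_kR_{k,t}>y\}\le\varepsilon\,\E\tau.
\]
\end{lemma}

\begin{proof}
The two distributions of each stream are distinct, so $\kappa=1-\max_k\E\sqrt{\Lambda_{k,1}}>0$ by the Cauchy-Schwarz inequality. By \eqref{eq.R},
\[
\E\big[\sqrt{R_{k,t+1}}\mid\F_t\big]\le(1-\kappa\delta_{k,t+1})\sqrt{R_{k,t}+1}
\le\sqrt{R_{k,t}}+1-\kappa\delta_{k,t+1}\sqrt{R_{k,t}}.
\]
Put $Y_t=\sum_k\delta_{k,t+1}\sqrt{R_{k,t}}$. Summing over $k$ and $t<\tau$ gives $\kappa\,\E\sum_{t<\tau}Y_t\le K\,\E\tau$.

Choose $z\ge0$ with $P(\max_k\tilde R_{k,t}>z)\le\varepsilon/2$. Suppose that $\max_kR_{k,t}>y$ and $\max_k\tilde R_{k,t}\le z$. Then $t\ge1$, so $L_{k,t}\le R_{k,t}$ for all $k$ by \eqref{eq.R}. The layout $S_{t+1}$ contains a stream $l$ maximizing \eqref{eq.random}, and $y<R^*_{l,t}\le(1+z)R_{l,t}$. Therefore, in all cases,
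\[
1\{\max_kR_{k,t}>y\}\le1\{\max_k\tilde R_{k,t}>z\}+Y_t\sqrt{(1+z)/y}.
\]
The draws at time $t$ are independent of $\{\tau>t\}$. The expectation in the lemma is thus at most $\{\varepsilon/2+K\kappa^{-1}\sqrt{(1+z)/y}\}\,\E\tau$, and it remains to take $y$ large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{incontrol}]
Let $B$ be the event that stream $k$ is never read after time $s$. On $B$ we have $R_{k,t}\ge t-s$ for all $t\ge s$. Lemma \ref{occupation} with $\tau=n$ gives $(n-1-s-y)P(B)\le\varepsilon n$. Letting $n\to\infty$ and then $\varepsilon\to0$ shows that $P(B)=0$. Now take the union over $k$ and $s$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{sharp}]
Let $M_k=\sup_{n\ge0}\prod_{t=1}^n\Lambda_{k,t}\ge1$ and $u_k(s)=sP(M_k>s)$. The maximal inequality for nonnegative supermartingales gives $u_k\le1$.

We first verify the known fact that $u_k(s)\to0$ as $s\to\infty$ when $I_k=\infty$; see \citet{Kevei} for finer results. If $\E\Lambda_{k,1}<1$, it follows from $\E M_k\le\sum_{n\ge0}(\E\Lambda_{k,1})^n<\infty$. Otherwise let $Q$ make stream $k$ iid with density $f_{k,1}$, and put $Z_n=\sum_{t\le n}\log\Lambda_{k,t}$. Then $\E_QZ_1^-\le1/e$ and $\E_QZ_1^+=\infty$. So $Z_n\to\infty$ under $Q$, and the first strict ascending ladder height, being at least $Z_1^+$, has infinite mean.

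We use the renewal theorem in the following form \citep[Section XI.1]{Feller}: for iid positive steps with infinite mean, arithmetic or not, the expected number $U(x)$ of partial sums in $(x,x+1]$ tends to $0$ as $x\to\infty$. Apply it to the ladder heights. For $s\ge1$, the time $\sigma=\inf\{n:Z_n>\log s\}$ is a ladder epoch, and the likelihood ratio identity gives
\[
u_k(s)=\E_Q\,e^{\log s-Z_\sigma}\le\sum_{i\ge0}e^{-i}\,U(\log s+i)\to0.
\]

Now put $a=A/(2K)$ and $W_k(x)=\E[(xM_k-a)^+\wedge a]\ge0$. Then $W_k(0)=0$, and $W_k(x)=a$ for $x\ge2a$. Also $M_k\ge\Lambda_{k,1}M_k'$, where $M'_k=\sup_{n\ge1}\prod_{t=2}^n\Lambda_{k,t}$ is a copy of $M_k$ independent of $\Lambda_{k,1}$. Hence $\E W_k(x\Lambda_{k,1})\le W_k(x)$, and so
\[
\E[W_k(R_{k,t+1})\mid\F_t]\le W_k(R_{k,t}+1).
\]
By Fubini's theorem,
\[
W_k(x+1)-W_k(x)=\int_x^{x+1}\E\big[M_k\,1\{a<vM_k<2a\}\big]\,dv\le2\int_x^{x+1}u_k(a/v)\,dv.
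\]

Fix $\varepsilon>0$ and take $y$ from Lemma \ref{occupation}. The last expression is always at most $2$. Once $A$ is large, it is at most $\varepsilon$ for all $k$ and all $x\le y$. At the alarm, some $R_{k,T}$ is at least $A/r\ge2a$. With $\tau=T\wedge n$ we obtain
\[
a\,P(T\le n)\le\E\sum_kW_k(R_{k,\tau})
\le K\,\E\sum_{0\le t<\tau}\big(\varepsilon+2\cdot1\{\max_kR_{k,t}>y\}\big)
\le3K\varepsilon\,\E T.
\]
Either $\E T=\infty$ or $P(T\le n)\to1$. In both cases $\E T\ge A/(6K^2\varepsilon)$ for all large $A$, and $\varepsilon$ was arbitrary.
\end{proof}

\end{document}
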